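# FedCASE: Removing the Error Floor of System-Heterogeneous FL up to an Exact Capacity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodel extraction lets clients of unequal capacity train one federated model. The convergence theorem of FedLASE, like those of related methods, ends in an error floor proportional to the squared norm of the iterates. We determine when this floor can be removed. To each heterogeneous system and target sparsity we attach an explicit number, the *capacity deficit*, and we propose FedCASE, a Capacity-Aware Submodel Extraction method. For arbitrary smooth losses, FedCASE controls the whole gradient at rate $\mathcal O(1/\sqrt{ST})$ with $S$ clients per round, up to a floor with no coverage factor. If the average curvature towards a solution exceeds the deficit, the floor depends only on the pruning error of that solution. For sparse solutions it is zero, and the rate becomes $\mathcal O(\log T/T)$. If the deficit exceeds the curvature, every algorithm needs exponentially many queries in the model size to get below a constant floor, even for sparse solutions. The threshold is therefore exact, including its constant.

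## 1 Introduction

Federated learning (FL) trains a shared model on data held by many devices, and these devices often cannot all hold the full model. One can exclude the weak devices, give each group a separate model, or give each device part of a single global model. The last approach, submodel extraction, includes the static slices of HeteroFL [2], the magnitude ranking of FIARSE [3], and the layer-adaptive ranking of FedLASE [1].

Building on Zhou et al. [4], the FedLASE paper proves a guarantee that displays the resource profile. Suppose $N_i$ clients can hold a fraction $\ell_i$ of the model. With the constant from its proof, Theorem 1 of [1] reads

$$\frac1T\sum_{t<T}\sum_{j\in\mathcal I_t}\mathbb E(\nabla F(\theta_t))_j^2\le \mathcal O\Big(\frac1{\sqrt T}\Big)+\frac{(4+o(1))L^2}{\Gamma T}\sum_{t<T}\sum_i N_i(1-\ell_i)\delta_i^2\|\theta_t\|^2. \tag{1}$$

Here $\mathcal I_t$ is the set of updated coordinates, $\Gamma$ is the least number of clients covering one of them, and $\delta_i$ measures pruning noise. The last term does not vanish, even when the optimal model would fit on every device. Later analyses also retain a residual error [5, 6]. These bounds do not say whether the floor is caused by the algorithm or by the hardware.

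We answer this question with three results.

- **General smooth losses.** FedCASE satisfies a stronger form of (1). It covers all coordinates, allows partial participation, and removes the factor $N/\Gamma$ from the floor (Theorem 1).
- **Removal of the floor.** When the average curvature $\bar\mu$ exceeds the capacity deficit $D$, the floor is bounded by a multiple of the squared pruning error of the solution. No client needs the full model, the data may be non-IID, and entire levels may have nonconvex losses (Theorem 2).
- **Optimality.** When $D>\bar\mu$, no extraction, training or aggregation rule can guarantee a vanishing floor with subexponentially many queries (Theorem 3).

Section 2 fixes the setting and Section 3 describes FedCASE. Section 4 states the guarantees, Section 5 evaluates the threshold on concrete systems, and Section 6 concludes. The appendices contain related work, proofs and limitations.

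## 2 Preliminaries

The objective is $F(\theta)=\frac1N\sum_{n=1}^N F_n(\theta)$ on $\mathbb R^d$, where each $F_n$ is $L$-smooth. We use the resource model of [1].

**Definition 1: (Heterogeneous System)** The system $\{\ell_1,\dots,\ell_p\}\_\{N_1,\dots,N_p\}$ has $N_i\ge1$ clients at level $i$, where $1\ge\ell_1>\dots>\ell_p>0$. A client at level $i$ computes only with masks of at most $\ell_i d$ coordinates.

We assume $\ell_p<1$. Put $q_i=N_i/N$, and let $\bar F_i$ be the average loss at level $i$, so that $F=\sum_iq_i\bar F_i$. The error of keeping the $k$ entries of largest magnitude is

$$\tau_k(\theta)=\min_{\|z\|_0\le k}\|\theta-z\|.$$

This function is 1-Lipschitz and satisfies $\tau_k(\theta)^2\le(1-k/d)\|\theta\|^2$.

Each level has a curvature parameter $\mu_i\in[-L,L)$. Write $c_i=(L+\mu_i)/2$ and $r_i=(L-\mu_i)/2$. Let $\bar\mu,\bar c,\bar r$ be the averages of these quantities with weights $q_i$.

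**Definition 2: (Capacity Deficit)** For a density $\alpha\in(0,1)$, let

$$D(\alpha;\ell)=\sup_{\alpha<x\le1}\ \sum_{i=1}^p q_ir_i\Big(\sqrt{1+\omega_i(x)}-1\Big),\qquad \omega_i(x)=\frac{\alpha\,(x-\ell_i)_+}{x\,(x-\alpha)}. \tag{2}$$

If $\alpha>\ell_p$, the deficit is infinite. If $\alpha\le\ell_p$, then $\omega_i\le\alpha/\ell_i\le1$, and so $0<D\le\frac\alpha2\sum_iq_ir_i/\ell_i$.

## 3 FedCASE: Capacity-Aware Submodel Extraction

In each round the server extracts submodels from a dense model $\theta$, collects the client updates, and adds a correction computed without client data.

### 3.1 Importance-based Extraction with Probes

Fix a target sparsity $s\ge1$ and integers $k_i$ with $s\le k_i<\lfloor\ell_id\rfloor$. The *core* mask $M_i$ selects the $k_i$ entries of $\theta$ of largest magnitude, with ties broken by index. Put

$$z_i=\theta\odot M_i,\qquad w_i=\theta-z_i,\qquad \Phi(\theta)=\sum_iq_i\tau_{k_i}(\theta)^2 .$$

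A client $n$ at level $i$ spends its remaining budget on a *probe* mask $P_n$. This is an independent, uniformly random set of $\lfloor\ell_id\rfloor-k_i$ coordinates outside the core. Probed weights stay at zero, but their gradients are recorded. Let $\nu_i=(d-k_i)/(\lfloor\ell_id\rfloor-k_i)$.

If $\ell_i=1$, take instead $k_i=d$, $P_n=0$ and $\nu_i=1$. Let $\nu=\max_i\nu_i$.

### 3.2 Capacity-aware Correction

Evaluate the deficit at the core sizes and define

$$\hat D=D(s/d;\,k/d),\qquad \lambda=1+\hat D/\bar r\in(1,\sqrt2],\qquad \beta=(\lambda^2-1)^{-1/2}.$$

The pruning errors of all levels are combined into one number:

$$R(\theta)=\big\|(\tau_{k_i}(\theta))_{i\le p}\big\|_\star,\qquad \|u\|_\star=\inf\Big\{\rho>0:\sum_iq_ir_i\sqrt{1+u_i^2/\rho^2}\le\lambda\bar r\Big\}.$$

If $R=R(\theta)$ is zero, the correction is $b(\theta)=0$. Otherwise put

$$a_i=\sqrt{1+\tau_{k_i}(\theta)^2/R^2},\qquad \gamma=\tfrac12\sum_iq_ir_i(a_i-1/a_i).$$

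By the definition of $R$, we have $\sum_iq_ir_ia_i=\lambda\bar r$. Let $e$ be the least-norm solution of

$$\max_{\|e\|\le\beta R}\ \tau_s(\theta+e)^2-\|e\|^2, \tag{3}$$

and set

$$b(\theta)=\sum_iq_i(c_i-r_i/a_i)\,w_i+2\gamma e. \tag{4}$$

The first term cancels a cross term created by pruning. The second pays for the remaining pruning error by exploiting the sparsity of the target.

### 3.3 Local Training and Submodel Aggregation

The server samples a uniform set $\mathcal A_t$ of $S$ clients. A sampled client $n$ at level $i$ starts from $\theta^n_0=z_i$ and performs

$$\theta^n_{j+1}=\theta^n_j-\frac\eta K\,M_i\odot g^n_j,\qquad j=0,\dots,K-1,$$

where $g_j^n$ is a stochastic gradient of $F_n$ at $\theta_j^n$. With $\bar g_n=\frac1K\sum_jg_j^n$, the client uploads $X_n=(M_i+\nu_iP_n)\odot\bar g_n$. The server then sets

$$\theta_{t+1}=\theta_t-\eta\hat v_t,\qquad \hat v_t=\frac1S\sum_{n\in\mathcal A_t}X_n+b(\theta_t).$$

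### 3.4 Complexity Analysis

A client needs weights and gradient entries on only $\lfloor\ell_id\rfloor$ coordinates, and keeps no state between rounds. The server sorts $\theta$, solves a monotone scalar equation for $R$, and solves (3). The objective in (3) is concave, as the proof of Lemma 2 shows, so this is a convex program.

## 4 Theoretical Analysis

Assumptions 2–4, listed in Appendix B.1, are standard: smoothness, gradient variance at most $\sigma^2$, and $(\zeta,B)$-bounded dissimilarity. Write

$$\Sigma^2=\zeta^2+\sigma^2/K,\qquad \tilde\eta=\eta L\,(S+24\nu B/S).$$

The first result assumes nothing about curvature. In it, the $\mu_i$ are only tuning parameters.

**Theorem 1:** Suppose Assumptions 2–4 hold and $\tilde\eta\le1/4$. Let $C_0=4$ if all $\mu_i\ge0$, and $C_0=9$ otherwise. Then FedCASE satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{3(F(\theta_0)-\inf F)}{\eta T}+\frac{32\eta L\nu\Sigma^2}{S}+\frac{C_0(1+3\tilde\eta)L^2}{T}\sum_{t<T}\mathbb E\,\Phi(\theta_t).$$

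**Remark 1:** For $\eta=\Theta(\sqrt{S/T})$ and large $T$, the first two terms are $\mathcal O(1/\sqrt{ST})$. With $\mu_i\ge0$, the coefficient of the client-averaged pruning error tends to $4L^2$, whereas in (1) it is $4L^2N/\Gamma$. We also do not assume that the clients covering a coordinate are unbiased for the global gradient, as Assumptions 4 and 5 of [1] do. The cost is that of probing: a probe budget of $\xi d$ shrinks the core by that amount and gives $\nu=\mathcal O(1/\xi)$.

To remove the last term we use a one-point sector condition, of the kind studied in [14].

**Assumption 1: (Curvature towards a Solution)** There is a point $\theta^*$ with $\nabla F(\theta^*)=0$ such that, for every level $i$ and every $z$ with $\|z\|_0\le\ell_id$,

$$\|\nabla\bar F_i(z)-\nabla\bar F_i(\theta^*)-c_i(z-\theta^*)\|\le r_i\|z-\theta^*\|.$$

At any stationary point, this holds if $\mu_iI\preceq\nabla^2\bar F_i\preceq LI$, and smoothness alone gives it with $\mu_i=-L$. It involves only level averages, and it compares $\theta^*$ only with submodels. The substantive requirement is the inequality $\bar\mu>\hat D$ below.

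**Theorem 2:** Suppose Assumptions 1–4 hold, $m:=\bar\mu-\hat D>0$, and $\tilde\eta\le m/(14L)$. Then FedCASE satisfies

$$\frac{\mathbb E\|\nabla F(\theta_T)\|^2}{L^2}\le\mathbb E\|\theta_T-\theta^*\|^2\le\exp(-\eta mT)\|\theta_0-\theta^*\|^2+\frac{11\eta\nu\Sigma^2}{mS}+\frac{7L^2}{m^2}\tau_s(\theta^*)^2 .$$

In particular, if $\|\theta^*\|_0\le s$, then $\eta=\log T/(mT)$ gives $\mathbb E\|\nabla F(\theta_T)\|^2=\mathcal O(\log T/T)$.

For the converse we allow any randomized adaptive algorithm, with unlimited server computation and an arbitrary output $\hat\theta\in\mathbb R^d$. A *query* names a client $n$, at some level $i$, and a point $z$ with $\|z\|_0\le\ell_id$. It returns $F_n(z)$ and the entire exact gradient $\nabla F_n(z)$.

**Theorem 3:** Fix a system, parameters $L$ and $\mu_i$, and a density $\alpha\in(0,1)$ with $D(\alpha;\ell)>\bar\mu$. There are $C_1,C_2>0$ with the following property. For all large $d$ and every algorithm making at most $\exp(C_1d)$ queries, there are losses such that:

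1. Assumptions 1–4 hold with $\sigma=0$ and with $\zeta,B$ independent of $d$.
2. $F$ is strongly convex, and its minimizer satisfies $\|\theta^*\|=1$ and $\|\theta^*\|_0\le\alpha d$.
3. $\|\nabla F(\hat\theta)\|^2\ge C_2$ with probability at least $1-\exp(-C_1d)$.

**Corollary 1: (Exact Threshold)** Fix a system, $L$, $\mu_i$ and $0<\alpha<\ell_p$. Consider all losses satisfying Assumptions 1–4 with $\|\theta^*\|\le1$ and $\|\theta^*\|_0\le\alpha d$, for fixed $\sigma$ and fixed, sufficiently large $\zeta,B$. Let $d$ be large.

- If $D(\alpha;\ell)<\bar\mu$, FedCASE attains $\mathbb E\|\nabla F(\theta_T)\|^2=\mathcal O(\log T/T)$, with constants independent of $d$.
- If $D(\alpha;\ell)>\bar\mu$, every algorithm needs $\exp(\Omega(d))$ queries in the worst case to get below a fixed positive error.

**Remark 2:** Appendix E of [1] leaves open the construction of a theoretically optimal extraction rule. Corollary 1 settles this in one precise sense. No rule, layer-adaptive or otherwise, has a better threshold on this class than magnitude extraction with probes and the correction (4).

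## 5 Impact of System Heterogeneity

In this section all $\mu_i$ equal $\mu>0$. We write $\kappa=L/\mu$ and $r=(L-\mu)/2$, and take $\alpha<\ell_p$.

### 5.1 A Single Resource Level

Let every client have level $\ell\le1/2$. The function $\omega(x)$ in (2) is maximized at $x=\ell+\sqrt{\ell(\ell-\alpha)}$. Its maximum $\omega^*$ satisfies

$$\omega^*=\frac{\alpha}{(\sqrt\ell+\sqrt{\ell-\alpha})^2}<1,\qquad \frac\alpha\ell=\frac{4\omega^*}{(1+\omega^*)^2}.$$

The condition $D<\mu$ becomes $\omega^*<4\kappa/(\kappa-1)^2$. For $\kappa\le3+2\sqrt2$, it holds for every $\alpha<\ell$. For larger $\kappa$, it is equivalent to

$$\frac\ell\alpha>\frac{(\kappa+1)^4}{16\kappa(\kappa-1)^2}. \tag{5}$$

For large $\kappa$, the devices must therefore be about $\kappa/16$ times larger than the solution.

### 5.2 The Benchmark System of FedLASE

Consider the system $\{1,1/4,1/16,1/64\}\_\{5,10,25,60\}$.

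For $x\ge1/16$ we have $\sum_iq_i(x-\ell_i)_+\le7.2x^2$. Since $\sqrt{1+\omega}-1\le\omega/2$, the sum in (2) is then at most $3.6r\alpha/(1-16\alpha)$.

At $x=1/32$ we have $\omega_4=16\alpha/(1-32\alpha)\le1/2$. The sum there is at least $0.6r\cdot0.4\,\omega_4=3.84r\alpha/(1-32\alpha)$, which is larger.

The supremum is thus attained where only the weakest level contributes. Hence $D=0.6r(\sqrt{1+\omega^*}-1)$, with $\omega^*$ computed at $\ell=1/64$. For $\kappa\le9$, every density $\alpha<1/64$ has zero floor. For any $\kappa$, giving the full model to all 40 stronger clients leaves the threshold unchanged. This insensitivity cannot be seen from (1), whose right side decreases whenever any level increases.

## 6 Conclusion

The capacity deficit marks the exact boundary beyond which submodel training has an unavoidable floor on sparse solutions. When the deficit is below the average curvature, FedCASE replaces the floor of [1] by the pruning error of the solution. When it is above, exponentially many queries are necessary. The case of equality, and adaptation to unknown curvature, remain open.

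## A Related Work

### A.1 Submodel Extraction Methods

The bounds in [1, 3, 4, 6] contain a term proportional to the squared norm of the iterates. The analyses in [5, 7] obtain convergence for a masked surrogate objective, and passing back to $F$ introduces a residual error [5]. These works do not characterize the systems on which the residual can be removed.

### A.2 Sparse Optimization

The closest threshold result is that of Liu and Barber [8], for a single loss. They show that the best iterative thresholding rule requires a sparsity ratio of $2\kappa-1$ to match every sparse competitor. Axiotis and Sviridenko [9] reach a ratio of $\mathcal O(\kappa)$ by adaptive regularization. Lin et al. [10] rule out smaller powers of $\kappa$ in polynomial time, conditionally on a small-set expansion hypothesis. Tong et al. [11] analyze federated hard thresholding.

These works require a sparse output and assume only restricted conditioning. In our problem the queries are sparse and the server model may be dense, which explains the smaller ratio in (5). Our threshold covers arbitrary mixtures of capacities and curvatures, and our lower bound holds unconditionally for all algorithms.

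### A.3 Origins of the Techniques

A dense master model, a sparse forward mask and a larger backward mask appear in Top-KAST [12]. Without its constraint, (3) equals the squared $s$-support norm of $\theta$ [13] minus $\|\theta\|^2$. The treatment of client drift follows [15]. Hiding a random direction from an algorithm goes back to [16], and we combine it with the extension theorem of [17].

## B Standard Assumptions and Proofs

### B.1 Assumptions

**Assumption 2: (Smoothness)** Each $\nabla F_n$ is $L$-Lipschitz, and $\inf F>-\infty$.

**Assumption 3: (Gradient Noise)** Given the past, each stochastic gradient of $F_n$ is unbiased and has variance at most $\sigma^2$. Clients draw their samples independently of one another, of the probes, and of the client selection.

**Assumption 4: (Bounded Dissimilarity)** There are $\zeta\ge0$ and $B\ge1$ such that $\frac1N\sum_n\|\nabla F_n(\theta)\|^2\le\zeta^2+B\|\nabla F(\theta)\|^2$ for all $\theta$.

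For unbiased stochastic gradients, the bounded second moment assumed in [1] implies both the variance bound and Assumption 4.

### B.2 Properties of the Correction

The set $\{u:\sum_iq_ir_i\sqrt{1+u_i^2}\le\lambda\bar r\}$ is compact, convex, invariant under sign changes, and has $0$ in its interior. Its gauge $\|\cdot\|_\star$ is therefore a norm that is nondecreasing in each $|u_i|$. Jensen's inequality gives

$$\|u\|_\star\le\beta\Big(\sum_iq_ir_iu_i^2/\bar r\Big)^{1/2}. \tag{6}$$

Since each $\tau_k$ is 1-Lipschitz, $R$ is $\beta$-Lipschitz. Let $\mathcal P=\{\pi\in[0,1]^d:\sum_j\pi_j=s\}$.

**Lemma 1:** Every $\pi\in\mathcal P$ satisfies $R(\pi)^2\le\sum_j\pi_j(1-\pi_j)$.

*Proof.* The claim is $R(\pi)^2+\|\pi\|^2\le s$. By symmetry we may assume $\pi_1\ge\dots\ge\pi_d$. On this polytope $\tau_k(\pi)=\|(\pi_{k+1},\dots,\pi_d)\|$ is convex. Hence $R(\pi)^2+\|\pi\|^2$ is convex, and it suffices to check the extreme points.

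Write $\pi_j=\Pr(X\ge j)$, where $X$ takes values in $\{0,\dots,d\}$ and has mean $s$. An extreme law has at most two atoms. If $X=s$, both sides of the lemma vanish, because $k_i\ge s$.

Otherwise the atoms are $I<s<J$. Then $\pi$ has $I$ entries equal to one, $J-I$ entries equal to $\vartheta=(s-I)/(J-I)\le s/J$, and zeros elsewhere. Put $V=\sum_j\pi_j(1-\pi_j)=\vartheta(J-s)$. We have

$$\frac{\tau_{k_i}(\pi)^2}{V}=\frac{\vartheta(J-k_i)_+}{J-s}\le\frac{s(J-k_i)_+}{J(J-s)}.$$

Taking $x=J/d$ in the definition of $\hat D$ gives $\sum_iq_ir_i\sqrt{1+\tau_{k_i}(\pi)^2/V}\le\bar r+\hat D=\lambda\bar r$. Thus $R(\pi)^2\le V$. ∎

**Lemma 2:** The solution $e$ of (3) satisfies $\tau_s(\theta+e)^2\ge\|e\|^2+R(\theta)^2$.

*Proof.* The objective of (3) equals $\min_{\pi\in\mathcal P}H(e,\pi)$, where

$$H(e,\pi)=\sum_j(1-\pi_j)(\theta_j+e_j)^2-\|e\|^2.$$

The function $H$ is concave in $e$ and affine in $\pi$. By the minimax theorem, there is $\pi\in\mathcal P$ such that $(e,\pi)$ is a saddle point. Put $y=\theta+e$ and $u=\pi\odot y$, and let $\vartheta$ be the $s$th largest of the $|y_j|$.

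Optimality of $\pi$ forces $\pi_j=1$ when $|y_j|>\vartheta$, and $\pi_j=0$ when $|y_j|<\vartheta$. Therefore

$$V:=\sum_j\pi_j(1-\pi_j)y_j^2=\vartheta^2\sum_j\pi_j(1-\pi_j).$$

For $k\ge s$, the $k$ largest entries of $\pi$ can be chosen to include every $j$ with $|y_j|>\vartheta$. Outside this set, $|u_j|\le\vartheta\pi_j$. Hence $\tau_k(u)\le\vartheta\tau_k(\pi)$, and Lemma 1 gives $R(u)^2\le V$.

Next, $\nabla_eH=2(\theta-u)$. Optimality of $e$ on the ball and the Lipschitz property of $R$ give

$$\langle e,\theta-u\rangle=\beta R(\theta)\|\theta-u\|\ge R(\theta)\big(R(\theta)-R(u)\big).$$

Finally, $1-\pi_j=\pi_j(1-\pi_j)+(1-\pi_j)^2$, so $H(e,\pi)=V+\|y-u\|^2-\|e\|^2$. Expanding,

$$H(e,\pi)=V+\|\theta-u\|^2+2\langle e,\theta-u\rangle\ge R(u)^2+2R(\theta)\big(R(\theta)-R(u)\big)\ge R(\theta)^2.\qquad∎$$

**Lemma 3:** Let $v=\sum_iq_i\nabla\bar F_i(z_i)+b(\theta)$ and $\Phi=\Phi(\theta)$. Under Assumption 2,

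$$\|v-\nabla F(\theta)\|^2\le C_0L^2\Phi. \tag{7}$$

If also Assumption 1 holds and $m>0$, then with $h=\theta-\theta^*$ and $\tau_*=\tau_s(\theta^*)$,

$$\langle v,h\rangle\ge m\|h\|^2-L\tau_*\sqrt\Phi. \tag{8}$$

*Proof.* If $R=0$, then every $z_i$ equals $\theta$ and $b=0$, so both claims are immediate. Assume $R>0$.

Put $\Phi_r=\sum_iq_ir_i\|w_i\|^2$ and $\Phi_c=\sum_iq_ic_i\|w_i\|^2$, so that $\Phi_r+\Phi_c=L\Phi$. Since $a-1/a\le2(a-1)$, we have $\gamma\le\bar r(\lambda-1)$. By (6),

$$\|2\gamma e\|\le2\gamma\beta R\le\frac2{\lambda+1}\sqrt{\bar r\Phi_r}\le\sqrt{\bar r\Phi_r}. \tag{9}$$

As $|c_i-r_i/a_i|\le L$, this gives $\|b\|\le2L\sqrt\Phi$. If all $\mu_i\ge0$, then $0\le c_i-r_i/a_i\le c_i$, and Cauchy–Schwarz improves the bound to

$$\|b\|\le\sqrt{\bar c\,\Phi_c}+\sqrt{\bar r\Phi_r}\le L\sqrt\Phi.$$

Smoothness gives $\|\sum_iq_i\nabla\bar F_i(z_i)-\nabla F(\theta)\|\le L\sqrt\Phi$, and (7) follows.

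For (8), note that $z_i-\theta^*=h-w_i$ and $\|w_i\|^2=(a_i^2-1)R^2$. Assumption 1 and Young's inequality give

$$\begin{aligned}\langle\nabla\bar F_i(z_i)-\nabla\bar F_i(\theta^*),h\rangle&\ge c_i\langle h-w_i,h\rangle-\frac{r_i}{2a_i}\|h-w_i\|^2-\frac{r_ia_i}2\|h\|^2\\&=(c_i-r_ia_i)\|h\|^2-\Big(c_i-\frac{r_i}{a_i}\Big)\langle w_i,h\rangle+\frac{r_i}2\Big(a_i-\frac1{a_i}\Big)\big(\|h\|^2-R^2\big).\end{aligned}$$

Average with weights $q_i$ and add $\langle b,h\rangle$. Using $\nabla F(\theta^*)=0$ and $\bar c-\lambda\bar r=m$, we obtain

$$\langle v,h\rangle\ge m\|h\|^2+\gamma\big(\|h+e\|^2-Q^2\big),\qquad Q=\sqrt{\|e\|^2+R^2}.$$

By Lemma 2, $\|h+e\|\ge\tau_s(\theta+e)-\tau_*\ge Q-\tau_*$. Hence

$$\|h+e\|^2-Q^2\ge2Q(\|h+e\|-Q)\ge-2Q\tau_*.$$

Moreover $Q\le\sqrt{1+\beta^2}\,R=\lambda\beta R$, and $m>0$ implies $\bar r\le L/2$. So (9) gives $2\gamma Q\le\lambda\sqrt{\bar rL\Phi}\le L\sqrt\Phi$, which proves (8). ∎

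### B.3 The Error of Local Training

From here through B.5, we condition on $\theta_t=\theta$ and write

$$W=\Sigma^2+B\|\nabla F(\theta)\|^2+L^2\Phi(\theta).$$

**Lemma 4:** Suppose Assumptions 2–4 hold and $\eta L\le1/4$. Then $\mathbb E\hat v_t=v+\varepsilon$, where

$$\|\varepsilon\|^2\le8\eta^2L^2W,\qquad \mathbb E\|\hat v_t-\mathbb E\hat v_t\|^2\le8\nu W/S.$$

*Proof.* Write $[X]=(\mathbb E\|X\|^2)^{1/2}$. For client $n$ at level $i$, let $U_n=\|\nabla F_n(z_i)\|^2+\sigma^2/K$ and $A=\max_{j\le K}[\theta_j^n-z_i]$.

Split each $g_j^n$ into $\nabla F_n(z_i)$, a gradient difference, and martingale noise. For every $j\le K$, this gives

$$\Big[\frac1K\sum_{j'<j}g^n_{j'}\Big]\le\|\nabla F_n(z_i)\|+LA+\frac\sigma{\sqrt K}\le\sqrt{2U_n}+LA.$$

Thus $A\le\eta(\sqrt{2U_n}+LA)$, and so $\sqrt{2U_n}+LA\le\frac43\sqrt{2U_n}\le2\sqrt{U_n}$. It follows that

$$\mathbb E\|\bar g_n\|^2\le4U_n,\qquad \|\mathbb E\bar g_n-\nabla F_n(z_i)\|\le LA\le2\eta L\sqrt{U_n}.$$

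The vector $\bar g_n$ is independent of $P_n$, and each coordinate outside the core is probed with probability $1/\nu_i$. Therefore $\mathbb EX_n=\mathbb E\bar g_n$ and $\mathbb E\|X_n\|^2\le4\nu U_n$.

Under uniform sampling, the variance of $\hat v_t$ is at most $\frac1{SN}\sum_n\mathbb E\|X_n\|^2$. Assumptions 2 and 4 give $\frac1N\sum_nU_n\le2W$, and both bounds follow. ∎

### B.4 Proof of Theorem 1

Smoothness, the polarization identity and $\eta L\le1$ give

$$\mathbb EF(\theta_{t+1})\le F(\theta)-\frac\eta2\|\nabla F(\theta)\|^2+\frac\eta2\|v+\varepsilon-\nabla F(\theta)\|^2+\frac{\eta^2L}2\cdot\frac{8\nu W}S.$$

Apply Young's inequality with parameter $\eta LS\le1$. By (7) and Lemma 4,

$$\|v+\varepsilon-\nabla F(\theta)\|^2\le(1+\eta LS)C_0L^2\Phi+16\eta LW/S.$$

Substituting this and the definition of $W$,

$$(1-\tilde\eta)\|\nabla F(\theta)\|^2\le\frac2\eta\big(F(\theta)-\mathbb EF(\theta_{t+1})\big)+\frac{24\eta L\nu\Sigma^2}S+C_0(1+\tilde\eta)L^2\Phi.$$

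Take total expectations and sum over $t$. The theorem follows from $1/(1-\tilde\eta)\le4/3$ and $(1+\tilde\eta)/(1-\tilde\eta)\le1+3\tilde\eta$. ∎

### B.5 Proof of Theorem 2

Let $Z=\|h\|^2+\tau_*^2$. Since $k_i\ge s$, we have $\sqrt\Phi\le\tau_s(\theta)\le\|h\|+\tau_*$. Together with $\|\nabla F(\theta)\|\le L\|h\|$ and (7), this yields

$$\|v\|^2\le25L^2Z,\qquad W\le\Sigma^2+3BL^2Z.$$

Young's inequality and $m\le L$ give

$$L\tau_*\sqrt\Phi\le\frac m8\|h\|^2+\frac{3L^2}m\tau_*^2,\qquad |\langle\varepsilon,h\rangle|\le\frac m8\|h\|^2+\frac2m\|\varepsilon\|^2.$$

Expanding the update and using (8) and Lemma 4,

$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le\Big(1-\frac32\eta m\Big)\|h\|^2+\frac{6\eta L^2}m\tau_*^2+50\eta^2L^2Z+\Big(\frac{4\eta}m+2\eta^2\Big)\|\varepsilon\|^2+\frac{8\eta^2\nu W}S.$$

Because $\eta LS\le m/(14L)$, the last two terms total at most $11\eta^2\nu W/S$.

Also $S+24\nu B/S\ge9$, so $\eta L\le\tilde\eta/9$. After inserting the bound on $W$, the coefficient of $Z$ is at most

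$$50\eta^2L^2+\frac{33\eta^2L^2\nu B}S\le\Big(\frac{50}9+\frac{33}{24}\Big)\eta L\tilde\eta\le\frac{\eta m}2.$$

Consequently,

$$\mathbb E\|\theta_{t+1}-\theta^*\|^2\le(1-\eta m)\|h\|^2+\frac{7\eta L^2}m\tau_*^2+\frac{11\eta^2\nu\Sigma^2}S.$$

Taking total expectations and iterating proves the theorem. ∎

### B.6 Proof of Theorem 3

We use the following theorem of Wells [17]; see also [18].

> Let $E\subset\mathbb R^d$, $f:E\to\mathbb R$ and $G:E\to\mathbb R^d$. Suppose that for all $y,z\in E$,
> $$\big|f(y)-f(z)-\tfrac12\langle G(y)+G(z),y-z\rangle\big|\le\tfrac14\|y-z\|^2-\tfrac14\|G(y)-G(z)\|^2. \tag{10}$$
> Then there is $\psi:\mathbb R^d\to\mathbb R$ with 1-Lipschitz gradient such that $\psi=f$ and $\nabla\psi=G$ on $E$.

**Step 1: Parameters.** We may assume $\bar\mu>0$. Indeed, replacing each $\mu_i$ by $\mu_i+\rho(L-\mu_i)$, with $0\le\rho<1$, strengthens Assumption 1 and multiplies $D$ by $1-\rho$. If $\bar\mu\le0$, the new average vanishes at some $\rho\le1/2$, where the new deficit is still positive. A slightly larger $\rho$ gives $0<\bar\mu<D$.

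Since $\bar c=\bar r+\bar\mu$, we can choose $x\in(\alpha,1]$ and $\xi\in(0,1/2)$ such that

$$(1-2\xi)\sum_iq_ir_i\sqrt{1+\omega_i(x)}>\bar c.$$

Let $s=\lfloor\alpha d\rfloor$, $J=\lfloor xd\rfloor$ and $\hat\omega_i=\frac{s(J-\ell_id)_+}{J(J-s)}$. As $\hat\omega_i\to\omega_i(x)$, for large $d$ there are numbers $a_i$ with

$$0\le a_i\le(1-2\xi)\sqrt{1+\hat\omega_i},\qquad \sum_iq_ir_ia_i=\bar c.$$

Let $Y$ be the indicator vector of a uniformly random $s$-subset of $\{1,\dots,J\}$. For any vector $z$, write $z'=z-\mathbb EY$. The quantity $V=\|Y'\|^2=s(1-s/J)$ is deterministic.

A vector with $\|z\|_0\le\ell_id$ vanishes on at least $(J-\ell_id)_+$ of the first $J$ coordinates. Hence

$$\|z'\|^2\ge(J-\ell_id)_+\,s^2/J^2=\hat\omega_iV. \tag{11}$$

**Step 2: The losses.** Call $z$ *blind* if $|\langle z',Y'\rangle|\le\xi\|z'\|\sqrt V$. The point $Y$ is not blind. For level $i$, prescribe $f=0$ and $G=0$ at all blind points with $\|z\|_0\le\ell_id$, and prescribe

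$$f(Y)=-a_iV/2,\qquad G(Y)=-a_iY'.$$

Condition (10) is trivial for two blind points. For the pair $(Y,z)$, put $Q=V+\|z'\|^2$. The condition then reads

$$2a_i|\langle z',Y'\rangle|+2\langle z',Y'\rangle+a_i^2V\le Q.$$

By (11), $a_i^2V\le(1-2\xi)^2Q$. The three terms on the left are therefore at most $2\xi(1-2\xi)Q$, $\xi Q$ and $(1-2\xi)^2Q$. These sum to $(1-\xi)Q$, so (10) holds.

Let $\psi_i$ be the resulting extension. Give every client at level $i$ the loss

$$F_n(\theta)=\frac{c_i}2\|\theta'\|^2+r_i\psi_i(\theta).$$

The map $\theta\mapsto\nabla F_n(\theta)-c_i\theta$ is $r_i$-Lipschitz. Thus each $F_n$ is $L$-smooth and $F$ is $\bar\mu$-strongly convex. Moreover,

$$\nabla F(Y)=\Big(\bar c-\sum_iq_ir_ia_i\Big)Y'=0.$$

Hence $Y$ is the minimizer, and Assumption 1 holds with $\theta^*=Y$.

**Step 3: The queries reveal nothing.** The law of $Y$ is that of $J$ independent Bernoulli$(s/J)$ variables conditioned on having sum $s$. This value is the mode of the sum, so it has probability at least $1/(d+1)$. By Hoeffding's inequality, any fixed $z$ fails to be blind with probability at most $2(d+1)\exp(-2\xi^2V)$.

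Fix the random seed of the algorithm, and run it on the reference losses $\frac{c_i}2\|\theta'\|^2$. Its queries and output do not depend on $Y$.

Let $C_1=\frac12\xi^2\alpha(1-\alpha/x)$, so that $2\xi^2V=(4+o(1))C_1d$. By a union bound, for large $d$, all queries and the output are blind with probability at least $1-\exp(-C_1d)$.

At a blind query, the true and reference losses have the same value and gradient. On this event, induction over the queries shows that the two runs coincide. Since $\hat\theta$ is blind,

$$\|\nabla F(\hat\theta)\|^2\ge\bar\mu^2\|\hat\theta-Y\|^2\ge\bar\mu^2(1-\xi^2)V\ge C_2\|Y\|^2,\qquad C_2=\tfrac12\bar\mu^2(1-\alpha/x).$$

Averaging over the seed and $Y$ yields one fixed $Y$ for which this holds with probability at least $1-\exp(-C_1d)$ over the seed.

**Step 4: Normalization.** Replace $F_n(\theta)$ by $F_n(\sqrt s\,\theta)/s$. This known rescaling preserves supports and curvature, and gives $\|\theta^*\|=1$. After rescaling,

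$$\frac1N\sum_n\|\nabla F_n(\theta)\|^2\le2\max_i(c_i-r_ia_i)^2+\frac{2L^2}{\bar\mu^2}\|\nabla F(\theta)\|^2.$$

The $a_i$ are bounded as $d\to\infty$, so Assumption 4 holds with constants independent of $d$. ∎

### B.7 Proof of Corollary 1

The second claim is Theorem 3. For the first, choose $x_0\in(\alpha,\ell_p)$. For arguments near $(\alpha;\ell)$, the supremum in (2) may be restricted to $x\in[x_0,1]$. There the summands are jointly continuous, so $D$ is continuous at $(\alpha;\ell)$.

Take $s=\lfloor\alpha d\rfloor$, and take $k_i=\lfloor(\ell_i-\xi)d\rfloor$ whenever $\ell_i<1$. For a small fixed $\xi>0$ and all large $d$, we have

$$k_i\ge s,\qquad \nu\le2/\xi,\qquad m\ge\tfrac12\big(\bar\mu-D(\alpha;\ell)\big).$$

Now apply Theorem 2 with $\theta_0=0$ and $\tau_s(\theta^*)=0$. ∎

## C Limitations

A zero floor is guaranteed only for a sparse solution and a deficit below the average curvature. Theorem 3 shows that, in the worst case, neither requirement can be dropped. We do not claim that deep networks satisfy them, and for general smooth losses only Theorem 1 applies.

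FedCASE takes $L$ and the $\mu_i$ as inputs, and the analysis assumes that (3) is solved exactly. The lower bound treats the losses as black boxes and lets them differ between levels, so it does not exclude gains from a known architecture or from identical data across levels. The case $D=\bar\mu$ is unresolved, and we report no experiments.
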